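\documentclass{amsproc}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\linspan}{\operatorname{span}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Scalable Frames and Carath\'eodory's Bound]
{Scalable Frames and the Hardness of Improving Carath\'eodory's Bound}
\author{Claude}
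\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 42C15, 68Q17; Secondary 52B55, 65F08}
\keywords{Scalable frames, tight frames, Carath\'eodory's theorem, hardness of approximation}

\begin{abstract}
A frame for $\R^N$ is $m$-scalable if $m$ of its vectors can be rescaled to a tight frame.
For a scalable frame the least such $m$ lies between $N$ and Carath\'eodory's bound
$N(N+1)/2$. We show that the two ends of this range are hard to tell apart. Fix a small
$\delta>0$ and assume $\NP\not\subset\BPP$. Then no polynomial-time algorithm distinguishes
frames containing an orthonormal basis from scalable frames which need at least
$N(N+1)/2-N^{3/2+\delta}$ weights. Nor can it distinguish frames which need at most
$N+N^{1/2+\delta}$ weights from those which need all $N(N+1)/2$. Hence the approximation
ratio $(N+1)/2$ of linear programming is asymptotically optimal, including the constant.
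Assuming only $\mathrm P\ne\NP$, we prove a version for nearly tight frames, with a loss of
$N^\delta$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A tight frame reconstructs every vector from its coefficients without inverting an
operator. Kutyniok, Okoudjou, Philipp and Tuley \cite{kopt} called a frame
$\Phi=\{\vphi_i\}_{i=1}^M\subset\R^N$ \emph{scalable} if it can be made tight by changing
only the lengths of its vectors. A vector which receives the weight zero need not be
stored, and its coefficient need not be measured. One therefore wants a scaling with few
non-zero weights.

This is the subject of \cite{kop}, where Kutyniok, Okoudjou and Philipp introduced
\emph{$m$-scalable} frames, those for which $m$ weights are enough. Write $s(\Phi)$ for the
least such $m$. Using Carath\'eodory's theorem, they showed that every scalable frame
satisfies
\begin{equation}\label{e:range}
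N\le s(\Phi)\le N(N+1)/2 .
\end{equation}
The lower bound is attained exactly when $\Phi$ contains an orthogonal basis. A scaling
which obeys the upper bound is found by linear programming. Can an efficient algorithm do
better when a much sparser scaling exists? The question also has a geometric form. A
unit-norm frame is scalable if and only if the unit ball is the ellipsoid of minimal volume
containing $\co(\pm\Phi)$ \cite[Theorem 2.11]{ckopw}. In that case $s(\Phi)$ is the least
number of antipodal pairs of vertices which determine this ellipsoid.

The polytope of all scalings and its vertices were studied in \cite{cc,cdknsz}. Finding a
smallest Carath\'eodory set in a general point configuration is NP-hard \cite{ktw}. For
sparse solutions of general real linear systems and for smallest infeasible subsystems,
inapproximability is known within subpolynomial factors \cite{ak,apt,bglr}. Hardness
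results for selecting well-conditioned subsystems appear in \cite{cm,is}, and for splitting
a tight frame into nearly tight halves in \cite{sz}. These results do not say how much of
the range \eqref{e:range} is accessible. The linear system for a scaling is very special:
its columns are positive matrices of rank one, and each solution has at least $N$ non-zero
entries. To cover the whole range, a reduction must not lose even a constant factor at
either end.

Our main result, Theorem \ref{t:main}, provides such a reduction. Fix $0<\delta<1/8$ and
assume $\NP\not\subset\BPP$. First, no polynomial-time algorithm distinguishes
$$
s(\Phi)=N\qquad\text{from}\qquad s(\Phi)\ge N(N+1)/2-N^{3/2+\delta}.
$$
Thus the best approximation ratio for $s(\Phi)$ is $(\frac12+o(1))N$. Second, no such
algorithm distinguishes
$$
s(\Phi)\le N+N^{1/2+\delta}\qquad\text{from}\qquad s(\Phi)=N(N+1)/2 .
$$
So one cannot always save even one weight on Carath\'eodory's bound, although the frame
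contains a scalable subframe of redundancy $1+o(1)$. Some lower order terms are necessary
in both statements (Proposition \ref{p:alg}); we do not know whether ours are the best
possible. Third, a weaker form of the obstruction survives when tightness is only required
approximately. For $m\ge4N$, the algorithm of Batson, Spielman and Srivastava \cite{bss}
rescales any scalable frame with at most $m$ weights to condition number
$1+O(\sqrt{N/m})$. Unless $\mathrm P=\NP$, this error term cannot be improved efficiently
by more than a factor $O(N^\delta)$ in the range $m\le N^{2-\delta}$, even for frames
containing an orthonormal basis (Theorem \ref{t:stable}). Optimality of \cite{bss} in an
online model was shown in \cite{st}.

The proofs start from an auxiliary problem on sparse nonnegative measures, and several
ideas used for it are borrowed. Locally consistent measures and their conditioning come
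from linear and semidefinite programming hierarchies \cite{sa,brs}. Recovery of a sparse
vector from its images under an expander is familiar from compressed sensing \cite{bgiks}.
Short lists of local values replace the PCP theorem in \cite{bk}, and decoding an encoded
assignment from such lists yields polynomial gaps for codes and lattices in \cite{oai}.
The passage to frames is geometric. We place generic orthonormal bases on random sets of
about $\sqrt N$ coordinates and project to a slightly smaller space. We then show that a
scaling with fewer than $N(N+1)/2$ weights must be constant on each of these bases.

Section \ref{sec:prelim} contains definitions and the algorithmic upper bounds. The
auxiliary problem is treated in Section \ref{sec:measures}. The main result is proved in
Section \ref{sec:main}, and Section \ref{sec:stable} deals with nearly tight frames.

\section{Preliminaries}\label{sec:prelim}

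We write $[n]=\{1,\ldots,n\}$ and $\Phi_I=\{\vphi_i\}_{i\in I}$. The number of non-zero
entries of a vector $x$ is $\|x\|_0$. The space $S_N$ of real symmetric $N\times N$
matrices carries the Hilbert--Schmidt inner product.

\begin{defn}
A \emph{scaling} of $\Phi=\{\vphi_i\}_{i=1}^M\subset\R^N$ is a vector $c\in[0,\infty)^M$
with
\begin{equation}\label{e:scaling}
\sum_{i=1}^Mc_i\vphi_i\vphi_i^T=\Id_N .
\end{equation}
If one exists, $\Phi$ is \emph{scalable}, and $s(\Phi)$ is the minimum of $\|c\|_0$ over
all scalings. For any $c\in[0,\infty)^M$ we denote by $\kappa(\Phi,c)\in[1,\infty]$ the
condition number of the left hand side of \eqref{e:scaling}.
\end{defn}

Frames given to an algorithm have rational entries, written in binary. Linear programming
decides in polynomial time whether $\Phi$ is scalable. If it is, a basic solution of
\eqref{e:scaling} has at most $\dim\linspan\{\vphi_i\vphi_i^T\}\le N(N+1)/2$ non-zero
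entries. This is the algorithmic form of \cite[Proposition 3.5 and Corollary 3.6]{kop},
and it approximates $s(\Phi)$ within the factor $(N+1)/2$.

An algorithm \emph{distinguishes} two properties if, given a scalable frame with one of
them, it says which one holds. A randomized algorithm may err with probability $1/3$.
Correctness is required only for sufficiently large $N$. Our reductions start from a 3-CNF
formula. If a reduction produces a system which is not scalable, we detect this and declare
the formula unsatisfiable. Hence we need not check that unsatisfiable formulas lead to
scalable frames.

For very sparse scalings a small gain over Carath\'eodory's bound is possible.

\begin{prop}\label{p:alg}
Fix integers $a\ge0$ and $b\ge1$. Given a scalable frame with $s(\Phi)\le N+a$, where
$N\ge a+b$, one can find in polynomial time a scaling with at most
$$
\frac{(N-b)(N-b+1)}2+a+b=\frac{N(N+1)}2-bN+O(1)
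$$
non-zero weights.
\end{prop}

\begin{proof}
Let $I$ be the support of a sparsest scaling $c$, and take $J\subset I$ with $\#J=a+b$.
The space $Y=(\Phi_{I\setminus J})^\perp$ has dimension at least $b$. For $y\in Y$ we have
$y=\sum_{j\in J}c_j\ip y{\vphi_j}\vphi_j$. So $Y$ is a subspace of $\linspan\Phi_J$ of
codimension at most $a$, and $Y=\linspan\Phi_J\cap(\Phi_{J'})^\perp$ for some $J'$ with
$\#J'\le a$. The subframe $\Phi_J\cup(\Phi\cap Y^\perp)$ contains $\Phi_I$ and is therefore
scalable. Now try all pairs $(J,J')$ of these sizes for which $\dim Y\ge b$. When the
corresponding subframe is scalable, return a basic solution for it.
\end{proof}

\section{Sparse Consistent Measures}\label{sec:measures}

The following problem lies between satisfiability and scalability.

\begin{defn}
A \emph{consistency system of type $(k,R)$} consists of disjoint sets $A_1,\ldots,A_k$ of
at most $R$ \emph{labels} each, and maps $\pi_{ij}:A_i\to[R]$ for $i\neq j$. A
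\emph{solution} is a choice of labels $\alpha_i\in A_i$ with
$\pi_{ij}(\alpha_i)=\pi_{ji}(\alpha_j)$ for all $i\ne j$. Put $A=\bigcup_iA_i$. For
$x\in[0,\infty)^A$ let $x_i$ be its restriction to $A_i$, and let $\pi_{ij}x_i\in\R^R$ be
the image measure. The \emph{defect} of $x$ is
$$
\Delta(x)=\sum_{i\ne j}\|\pi_{ij}x_i-\pi_{ji}x_j\|_1 .
$$
\end{defn}

\begin{thm}\label{t:gap}
Let $0<\gamma<1$. There is a deterministic polynomial-time algorithm which maps a 3-CNF
formula $\psi$ of length $|\psi|$ to a consistency system of type $(k,R)$ with the
following properties. The numbers $k$ and $R$ are powers of four, $4\le k\le R^\gamma$,
and $|\psi|\le R\le|\psi|^{O(1)}$. Moreover:
\begin{enumerate}
\item[{\rm(i)}] If $\psi$ is satisfiable, the system has a solution.
\item[{\rm(ii)}] If $\psi$ is unsatisfiable, every $x\in[0,\infty)^A$ with
$\|x\|_0\le R^{1-\gamma}$ satisfies $\Delta(x)\ge R^{-\gamma}\|x\|_1$.
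\end{enumerate}
\end{thm}

By padding $\psi$ we may always assume that $R$ is large. The notation introduced for the
proof is local to this section.

\subsection{Background on Expanders}

Let $r$ and $\ell$ be positive integers with $r$ even. They will be chosen in terms of
$\gamma$. Let $n$ be the least power of two with $n\ge\max\{|\psi|,16\ell\}$. We regard
$\psi$ as a formula in $n$ variables with at most $n$ clauses, and put
$$
h=n^r,\qquad q=n^{r+6},\qquad L=h^\ell/4,\qquad \tau=\frac1{16n^4}.
$$
An irreducible polynomial $E$ of degree $n$ over $\F_q$ can be found deterministically in
polynomial time \cite{shoup}. Identify $z\in\F_2^n$ with the polynomial
$\sum_iz_iX^{i-1}$, and define
$$
g_t(z)=\big((z^{h^j}\bmod E)(t)\big)_{j=0}^{\ell-1}\in\F_q^\ell,\qquad t\in\F_q .
$$
These maps are additive because $h$ is a power of two, as observed in \cite{cher}.

\begin{thm}[Guruswami, Umans, Vadhan {\cite[Theorem 3.3]{guv}}]
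Every set $S\subset\F_2^n$ with $\#S\le h^\ell$ satisfies
$\sum_{t\in\F_q}\#g_t(S)\ge\big(q-(n-1)(h-1)\ell\big)\#S$.
\end{thm}

Since $nh\ell/q=\ell/n^5\le\tau$, we obtain
\begin{equation}\label{e:expand}
\frac1q\sum_{t\in\F_q}\#g_t(S)\ge(1-\tau)\,\#S\qquad\text{whenever }\#S\le4L .
\end{equation}

\subsection{Decoding Local Measures}

We introduce variables $a_i\in\F_2$ for $i\in[n]$, and $y_{t,I}\in\F_q^\ell$ for
$t\in\F_q$ and each of the $2n-1$ dyadic intervals $I\subset[n]$. Adding variables with
only one possible value, we make their total number $w=4nq$. The \emph{constraints} are
the clauses of $\psi$ in the variables $a_i$, together with
$$
y_{t,\{i\}}=g_t(a_ie_i),\qquad y_{t,I}=y_{t,I_0}+y_{t,I_1},
$$
where $I_0$ and $I_1$ are the halves of $I$. A satisfying assignment $z$ of $\psi$
satisfies all constraints if we put $y_{t,I}=g_t(\sum_{i\in I}z_ie_i)$.

A \emph{view of level $j$} is a $j$-tuple $B$ of variables, with repetitions allowed. Let
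$A_B$ be the set of those assignments to the variables in $B$ which satisfy every
constraint involving only these variables. Let $\pi_{BB'}$ restrict an element of $A_B$ to
the variables common to $B$ and $B'$. A \emph{family of level $j$} is a collection
$x=(x_B)$ of nonnegative measures on the sets $A_B$, one for each view of level $j$. Its
defect is $\Delta(x)=\sum_{B\ne B'}\|\pi_{BB'}x_B-\pi_{B'B}x_{B'}\|_1$.

For a variable $v$ and a value $\sigma$ we define a family $x^{v,\sigma}$ of level $j-1$ by
$$
x^{v,\sigma}_B(\alpha)=x_{(v,B)}\big(\{\beta:\ \beta(v)=\sigma,\ \beta|_B=\alpha\}\big).
$$
We call these families the \emph{children} of $x$. Each entry of $x$ becomes an entry of
exactly one child. For fixed $v$, the terms of $\Delta(x^{v,\sigma})$ belonging to $(B,B')$
sum over $\sigma$ to the term of $\Delta(x)$ belonging to $((v,B),(v,B'))$. Hence
\begin{equation}\label{e:children}
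\sum_{v,\sigma}\|x^{v,\sigma}\|_0=\|x\|_0,\quad
\sum_{v,\sigma}\|x^{v,\sigma}\|_1=\|x\|_1,\quad
\sum_{v,\sigma}\Delta(x^{v,\sigma})\le\Delta(x).
\end{equation}
A child is \emph{light} if $\|x^{v,\sigma}\|_1\le\|x\|_1/L$. Let $\Lambda(x)$ be the total
mass of the light children. Finally, put $k=w^{r+4}$ and $\Theta=k/\tau$.

\begin{lem}\label{l:decode}
If $\psi$ is unsatisfiable and $x$ is a family of level $j$, $5\le j\le r+4$, then
$$
\|x\|_1\le\Theta\big(\Delta(x)+\Lambda(x)\big).
$$
\end{lem}

\begin{proof}
Suppose not, and normalize $\|x\|_1=w^j$. Then $\Delta(x)+\Lambda(x)\le\tau$, and every
$x_B$ has mass between $1-\tau$ and $1+\tau$.

By an \emph{event} $\mathcal E$ we mean a condition on a specified set of at most five
variables. Let $p(\mathcal E)$ be the maximum of $x_B(\mathcal E)$ over the views $B$
containing them. Any two of these numbers differ by at most $\Delta(x)$. Suppose that
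$\mathcal E,\mathcal E_1,\mathcal E_2,\ldots$ together involve at most five variables, and
that under the constraints on these variables $\mathcal E$ implies one of the
$\mathcal E_i$. Using a view which contains all these variables, we get
\begin{equation}\label{e:union}
p(\mathcal E)\le\tau+\sum_ip(\mathcal E_i).
\end{equation}
Let $H(v)$ be the set of values $\sigma$ for which $x^{v,\sigma}$ is not light. Then
$\#H(v)\le L$. Comparison with a view beginning with $v$ shows that
$p(v\notin H(v))\le\Lambda(x)+\Delta(x)\le\tau$.

Put $\eps_b=2(8^b-1)\tau$. For each dyadic interval $I$ of length $2^b$ we construct a
function $Z_I$ of a \emph{single} variable, with values in $\F_2^I\subset\F_2^n$, such that
\begin{equation}\label{e:induct}
p\big(y_{t,I}\ne g_t(Z_I)\big)\le\eps_b\quad(t\in\F_q),\qquad
p\big(a_i\ne Z_I(i)\big)\le\eps_b\quad(i\in I).
\end{equation}
For $I=\{i\}$ take $Z_I=a_ie_i$. Now let \eqref{e:induct} hold for both halves of $I$, with
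$\eps=\eps_b$. The sum $Z=Z_{I_0}+Z_{I_1}$ is a function of two variables. By additivity of
$g_t$ and \eqref{e:union},
\begin{equation}\label{e:sum}
p\big(y_{t,I}\ne g_t(Z)\big)\le2\eps+\tau,\qquad
p\big(g_t(Z)\notin H(y_{t,I})\big)\le2\eps+3\tau .
\end{equation}
Let $\mu$ be the image under $Z$ of one fixed $x_B$, where $B$ contains these two
variables. Let $\Omega$ be the set of $z\in\F_2^I$ such that $g_t(z)\in H(y_{t,I})$ for at
least half of all $t$. By Markov's inequality,
$\mu(\F_2^I\setminus\Omega)\le4\eps+6\tau$. Moreover, $\#\Omega<4L$. Indeed, for a subset
$S\subset\Omega$ of size $4L$ the average of $\#g_t(S)$ would be at most
$L+\#S/2=\frac34\#S$, contrary to \eqref{e:expand}.

Let $D_t(\sigma)$ be an element of largest $\mu$-mass in $\Omega\cap g_t^{-1}(\sigma)$, or
zero if this set is empty. Then
$$
\mu\{z\in\Omega:D_t(g_t(z))=z\}
=\int_0^\infty\#g_t\big(\{z\in\Omega:\mu(z)>\lambda\}\big)\,d\lambda .
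$$
By \eqref{e:expand}, the average of this quantity over $t$ is at least
$(1-\tau)\mu(\Omega)$. So for some $t_0$ we have
$\mu\{z:D_{t_0}(g_{t_0}(z))\ne z\}\le4\eps+8\tau$, and hence
$p\big(D_{t_0}(g_{t_0}(Z))\ne Z\big)\le4\eps+9\tau$. Define $Z_I=D_{t_0}(y_{t_0,I})$. From
\eqref{e:union} and \eqref{e:sum} we get
$$
p(Z_I\ne Z)\le6\eps+11\tau .
$$
One more application of \eqref{e:union} bounds both quantities in \eqref{e:induct} by
$8\eps+13\tau\le\eps_{b+1}$. This completes the construction.

For $I=[n]$ the bound in \eqref{e:induct} is at most $2n^3\tau$. By \eqref{e:union}, the
event that $Z_{[n]}$ violates a given clause has $p\le7n^3\tau$. There are at most $n$
clauses, and $7n^4\tau<1-\tau$. Thus some value of $Z_{[n]}$ satisfies $\psi$, a
contradiction.
\end{proof}

\subsection{Amplification by Conditioning}

It remains to iterate the lemma.

\begin{proof}[Proof of Theorem \ref{t:gap}]
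The consistency system consists of the $k$ sets $A_B$ of level $r+4$ and the restriction
maps. We put $R=q^{\ell(r+4)}$, and for each unordered pair of views we number the
assignments to their common variables by elements of $[R]$. Both $k$ and $R$ are powers of
four since $r$ is even. A satisfying assignment of $\psi$ gives a solution, which proves
(i).

Let $\psi$ be unsatisfiable and let $x$ be a family of level $r+4$. Let
$\mathcal X_0=\{x\}$, and let $\mathcal X_{j+1}$ be the list of all light children of
members of $\mathcal X_j$. Denote the total mass of $\mathcal X_j$ by $m_j$. By Lemma
\ref{l:decode} and \eqref{e:children},
$$
m_j\le\Theta\big(\Delta(x)+m_{j+1}\big),\qquad j=0,\ldots,r-1 .
$$
At most $\|x\|_0$ members of $\mathcal X_r$ are non-zero, and each has mass at most
$L^{-r}\|x\|_1$. Therefore
$$
\|x\|_1\le r\Theta^r\Delta(x)+\Theta^rL^{-r}\|x\|_0\|x\|_1 .
$$
Consequently $\|x\|_0\le L^r/(2\Theta^r)$ implies $\Delta(x)\ge\|x\|_1/(2r\Theta^r)$.

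Choose $r$ such that $r^2\ge(1-\gamma/2)(r+4)(r+6)$. Then
$(4L)^r=n^{\ell r^2}\ge R^{1-\gamma/2}$. We have $2r(4\Theta)^r\le n^C$, where $C$ depends
only on $r$. Choose $\ell$ so large that $n^C\le R^{\gamma/2}$. Then $k\le R^\gamma$ and
(ii) follow. As $R$ is a fixed power of $n$, the construction takes polynomial time.
\end{proof}

\section{Hardness of $m$-Scalability}\label{sec:main}

We can now state the main result.

\begin{thm}\label{t:main}
Let $0<\delta<1/8$ and assume $\NP\not\subset\BPP$. Then no randomized polynomial-time
algorithm solves either of the following problems for scalable frames $\Phi\subset\R^N$.
\begin{enumerate}
\item[{\rm(i)}] For unit-norm $\Phi$, distinguish the case that $\Phi$ contains an
orthonormal basis from the case $s(\Phi)\ge N(N+1)/2-N^{3/2+\delta}$.
\item[{\rm(ii)}] Distinguish $s(\Phi)\le N+N^{1/2+\delta}$ from $s(\Phi)=N(N+1)/2$.
\end{enumerate}
\end{thm}

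Dividing the bound in (i) by $N$ gives the following consequence.

\begin{cor}
The number $s(\Phi)$ can be approximated in polynomial time within the factor $(N+1)/2$.
Under the assumptions of Theorem \ref{t:main}, it cannot be approximated in randomized
polynomial time within the factor $N/2-N^{1/2+\delta}$.
\end{cor}

\subsection{Generic Orthonormal Bases}

The proof requires two facts about orthogonal matrices. The first says that any $r-1$ of
the projections onto a generic orthonormal basis of $\R^r$ behave like generic elements of
$S_r$.

\begin{lem}\label{l:rotate}
Let $\Gamma$ be a linear map on $S_r$ and let $J\subsetneq[r]$. Then there is
$O=(o_1,\ldots,o_r)\in\SO(r)$ with
$$
\dim\linspan\{\Gamma(o_lo_l^T):l\in J\}=\min\{\#J,\rank\Gamma\}.
$$
\end{lem}

\begin{proof}
Put $\mathcal L=(\ker\Gamma)^\perp$ and define $\theta_O:\mathcal L\to\R^r$ by
$\theta_O(Y)=(o_l^TYo_l)_{l=1}^r$. The coordinate functionals of $\theta_O$ satisfy the
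same linear relations as the vectors $\Gamma(o_lo_l^T)$. Since $\SO(r)$ is a connected
analytic manifold, each subset of these functionals has its largest possible rank on a
dense open set. Fix $O$ in the intersection of these sets, and let $d=\rank\theta_O$. We
can permute the columns of a matrix in $\SO(r)$, changing one sign if necessary. So the
largest possible rank of a subset depends only on its size. It follows that any $d$ of the
functionals are independent, and it suffices to show
$d\ge\min\{r-1,\dim\mathcal L\}$.

Suppose that $d\le r-2$ and $d<\dim\mathcal L$. Take $Y\ne0$ in $\ker\theta_O$. Then
$o_i^TYo_j\ne0$ for some $i\ne j$. Let $O(\eps)$ arise from $O$ by rotating $o_i$ and $o_j$
in their plane through the angle $\eps$. Then
$$
\lim_{\eps\to0}\eps^{-1}\theta_{O(\eps)}(Y)=2(o_i^TYo_j)(e_i-e_j).
$$
This vector lies in the range of $\theta_O$, since otherwise $\theta_{O(\eps)}$ would have
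rank greater than $d$ for small $\eps\neq0$. But a vector in that range is determined by
any $d$ of its coordinates, and $e_i-e_j$ has $r-2\ge d$ zero coordinates. This is a
contradiction.
\end{proof}

The second fact is standard. It lets us choose generic matrices with rational entries.

\begin{lem}\label{l:sample}
Let $G=\prod_i\SO(r_i)$ with $\sum_ir_i\le p$. In time $p^{O(1)}$ one can sample a rational
point of $G$ with the following property. For any $2^p$ polynomials of degree at most $p$
in the matrix entries, none identically zero on $G$, the probability that one of them
vanishes at this point is at most $2^{-p}$.
\end{lem}

\begin{proof}
The Cayley transforms $(\Id-K_i)(\Id+K_i)^{-1}$ of skew-symmetric matrices $K_i$ are dense
in $G$. Substituting them and clearing the denominator $\prod_i\det(\Id+K_i)>0$ turns each
polynomial into a non-zero polynomial of degree at most $p^2$. Choose the free entries of
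the $K_i$ independently and uniformly from $[2^{4p}]$, and apply the Schwartz--Zippel lemma
and a union bound.
\end{proof}

\subsection{Frames Associated with a Consistency System}

Apply Theorem \ref{t:gap} with $\gamma=\delta/20$, and put
\begin{gather*}
N=\lfloor R^{1/3}\rfloor,\qquad \rho=\lfloor N^{1/2+\delta}\rfloor,\qquad \nu=N+\rho-1,\\
t=\lfloor N^{1/2-\delta/2}\rfloor,\qquad \lambda=\lceil\log N\rceil .
\end{gather*}
We assume throughout that $N$ is large. Then $k\le N^{\delta/5}$ and $N^2\le R^{1-\gamma}$.

A \emph{link} is a pair $\omega=(\{i,j\},y)$ with distinct $i,j\in[k]$ and $y\in[R]$. The
links \emph{of} a label $\alpha\in A_i$ are
$\omega(\alpha,j)=(\{i,j\},\pi_{ij}(\alpha))$, $j\ne i$. Let $\Xi$ be the set of all labels
and links, so that $\#\Xi\le k^2R\le N^5$. For each $\xi\in\Xi$ choose, independently and
uniformly, a set $T_\xi\subset[\nu]$ with $2t$ elements.

\begin{lem}\label{l:sets}
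With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[{\rm(i)}] Every subset of $[\nu]$ with at least $\rho$ elements is disjoint from
$T_\xi$ for fewer than $\rho$ indices $\xi$.
\item[{\rm(ii)}] $\#(T_\xi\cap T_{\xi'})\le\lambda$ whenever $\xi\ne\xi'$.
\end{enumerate}
\end{lem}

\begin{proof}
A fixed set of size $\rho$ is disjoint from $T_\xi$ with probability at most
$e^{-2t\rho/\nu}\le\exp(-N^{\delta/2})$. So (i) fails with probability at most
$\big(\nu N^5\exp(-N^{\delta/2})\big)^\rho$. For $\xi\ne\xi'$ we have
\begin{equation}\label{e:meet}
\mathbb P\big(\#(T_\xi\cap T_{\xi'})\ge j\big)
\le\binom{2t}j\Big(\frac{2t}\nu\Big)^j\le(4N^{-\delta})^j .
\end{equation}
Taking $j=\lambda$ and summing over all pairs gives (ii).
\end{proof}

We first build a system in $\R^{N+\rho}$, whose standard basis we denote by
$e_0,e_1,\ldots,e_\nu$. For each link $\omega$ take $O_\omega\in\SO(2t)$, and regard its
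columns as an orthonormal basis of $\linspan\{e_a:a\in T_\omega\}$. Let $G_\omega^+$ be the
matrix of the first $t$ of these vectors, and $G_\omega^-$ that of the last $t$.

Discard a label $\alpha$ unless the $k$ sets $T_\alpha$ and $T_{\omega(\alpha,j)}$ are
pairwise disjoint. For a remaining label $\alpha\in A_i$, let $G_\alpha$ be the matrix with
the following columns:
\begin{itemize}
\item the vectors $e_a$, $a\in T_\alpha$, and in addition $e_0$ if $i=1$;
\item the columns of $G^+_{\omega(\alpha,j)}$ for all $j>i$;
\item the columns of $G^-_{\omega(\alpha,j)}$ for all $j<i$.
\end{itemize}
These columns are orthonormal, and their number $r_\alpha$ is $(k+1)t$ or $(k+1)t+1$. Take
$O_\alpha\in\SO(r_\alpha)$, and let $\vphi_{\alpha,l}$, $l\in[r_\alpha]$, be the columns of
$G_\alpha O_\alpha$. Define
$$
\widetilde\Phi=\{\vphi_{\alpha,l}\}_{\alpha,l}\cup\{e_1,\ldots,e_\nu\}.
$$
Note that $e_0$ is left out. Next, let $\Pi=(f_0,\ldots,f_\nu)$ be a rational
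$N\times(N+\rho)$ matrix with orthonormal rows, any $N$ columns of which are independent.
By Lemma \ref{l:sample}, the first $N$ rows of a random element of $\SO(N+\rho)$ have this
property with probability $1-o(1)$. We put
$$
\Phi=\Pi\widetilde\Phi\subset\R^N .
$$

It remains to choose the matrices $O_\xi$. Let $\mathcal M$ be the indexed family in $S_N$
consisting of $\Id_N$ and all matrices
\begin{gather*}
X_{\alpha,l}=(\Pi\vphi_{\alpha,l})(\Pi\vphi_{\alpha,l})^T,\qquad
D_a=f_af_a^T\quad(0\le a\le\nu),\\
P_\alpha=(\Pi G_\alpha)(\Pi G_\alpha)^T=\sum_lX_{\alpha,l},\qquad
P_\omega=(\Pi G_\omega^+)(\Pi G_\omega^+)^T .
\end{gather*}
The only members which depend on $O_\alpha$ are the $X_{\alpha,l}$. We call the choice of
the $O_\xi$ \emph{generic} if every subfamily of $\mathcal M$ has the largest rank that it
has for any choice. For each subfamily this is guaranteed by the non-vanishing of one
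minor, a polynomial of degree $O(N^2)$. So Lemma \ref{l:sample} yields, in polynomial time,
a rational choice which is generic with probability $1-o(1)$.

The effect of genericity is that one linear dependence forces a large subspace into the
span. For $\xi\in\Xi$ put
$$
V_\xi=\linspan\{f_af_b^T+f_bf_a^T:a,b\in T_\xi\}.
$$

\begin{lem}\label{l:absorb}
Let the choice be generic, and let $\mathcal B$ be a subfamily of $\mathcal M$.
\begin{enumerate}
\item[{\rm(i)}] Suppose that no member of $\mathcal B$ depends on $O_\alpha$. If
$J\subsetneq[r_\alpha]$ and the $X_{\alpha,l}$, $l\in J$, are linearly dependent modulo
$\linspan\mathcal B$, then
$V_\alpha\subset\linspan(\mathcal B\cup\{X_{\alpha,l}:l\in J\})$.
\item[{\rm(ii)}] Suppose that no member of $\mathcal B$ depends on $O_\omega$. If
$P_\omega\in\linspan\mathcal B$, then $V_\omega\subset\linspan\mathcal B$.
\end{enumerate}
\end{lem}

\begin{proof}
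(i) Let $\Gamma:S_{r_\alpha}\to S_N/\linspan\mathcal B$ send $X$ to the class of
$\Pi G_\alpha XG_\alpha^T\Pi^T$. Changing $O_\alpha$ alone leaves $\mathcal B$ and $\Gamma$
fixed. By genericity and Lemma \ref{l:rotate}, the classes of the $X_{\alpha,l}$, $l\in J$,
have rank $\min\{\#J,\rank\Gamma\}$. Since they are dependent, they span the range of
$\Gamma$. This range contains the classes of all elements of $V_\alpha$.

(ii) By genericity, $P_\omega$ remains in $\linspan\mathcal B$ when $O_\omega$ is replaced
by any element of $\SO(2t)$. The orthogonal projections of rank $t$ span $S_{2t}$, because
those which are diagonal in a given orthonormal basis span all matrices diagonal in that
basis. The claim follows.
\end{proof}

\subsection{Scalings Below Carath\'eodory's Bound}

The next proposition is the central step.

\begin{prop}\label{p:sound}
Let $\psi$ be unsatisfiable. Suppose that the conclusions of Lemma \ref{l:sets} hold, that
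any $N$ columns of $\Pi$ are independent, and that the $O_\xi$ are generic. Then $\Phi$ has
no scaling with fewer than $N(N+1)/2$ non-zero weights.
\end{prop}

\begin{proof}
Suppose that
$$
\Id_N=\sum_{\alpha,l}c_{\alpha,l}X_{\alpha,l}+\sum_{a=1}^\nu c_aD_a
$$
is such a scaling. The matrices with non-zero weight span a proper subspace $W$ of $S_N$.
Put
$$
x(\alpha)=\min_lc_{\alpha,l},\qquad
J_\alpha=\{l:c_{\alpha,l}>x(\alpha)\}\subsetneq[r_\alpha],
$$
and set $x(\alpha)=0$ for discarded labels. Then
\begin{equation}\label{e:split}
\Id_N=\sum_\alpha\sum_{l\in J_\alpha}\big(c_{\alpha,l}-x(\alpha)\big)X_{\alpha,l}
+\sum_\alpha x(\alpha)P_\alpha+\sum_{a=1}^\nu c_aD_a .
\end{equation}
All matrices occurring in \eqref{e:split} with a non-zero coefficient lie in $W$. Each label
with $x(\alpha)>0$ accounts for $r_\alpha\ge kt$ non-zero weights, so
\begin{equation}\label{e:xsupp}
\|x\|_0\le N^2/(kt).
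\end{equation}

\emph{Step 1. Fewer than $\rho^2$ of the sets $J_\alpha$ are non-empty.}
Let $J_\alpha\ne\varnothing$. Apply Lemma \ref{l:absorb}(i), where $\mathcal B$ consists of
$\Id_N$ and all matrices with non-zero coefficient in \eqref{e:split} other than the
$X_{\alpha,l}$. This gives $V_\alpha\subset W$. Fix a non-zero $Y\in S_N$ orthogonal to
$W$. Then
\begin{equation}\label{e:isotropic}
f_a^TYf_b=0\qquad\text{for all }a,b\in T_\alpha,\text{ whenever }J_\alpha\ne\varnothing .
\end{equation}
A proper subspace of $\R^N$ contains at most $N-1$ of the vectors $f_1,\ldots,f_\nu$, and
hence omits at least $\rho$ of them. Applying this to $\ker Y$, we find $Z\subset[\nu]$
with $\#Z=\rho$ and $Yf_a\ne0$ for all $a\in Z$. Applying it to $(Yf_a)^\perp$, we see that
$$
Z_a=\{b\in[\nu]:f_a^TYf_b\ne0\}
$$
has at least $\rho$ elements for each $a\in Z$. By \eqref{e:isotropic}, a set $T_\alpha$
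with $J_\alpha\ne\varnothing$ is disjoint from $Z$ or from one of the $Z_a$. By Lemma
\ref{l:sets}(i), there are at most $(\rho+1)(\rho-1)$ such labels.

\emph{Step 2. All $J_\alpha$ are empty, and $\Delta(x)=0$.}
Let $\mathcal D=\linspan\{D_0,\ldots,D_\nu\}$. This space contains $\Id_N=\Pi\Pi^T$. Since
$(\Pi G^-_\omega)(\Pi G^-_\omega)^T=\sum_{a\in T_\omega}D_a-P_\omega$, we have for
$\alpha\in A_i$
$$
P_\alpha\equiv\sum_{j>i}P_{\omega(\alpha,j)}-\sum_{j<i}P_{\omega(\alpha,j)}
\pmod{\mathcal D}.
$$
For $\omega=(\{i,j\},y)$ with $i<j$ put $b_\omega=(\pi_{ij}x_i)(y)-(\pi_{ji}x_j)(y)$. Then
\eqref{e:split} becomes
\begin{equation}\label{e:relation}
\sum_\alpha\sum_{l\in J_\alpha}\big(c_{\alpha,l}-x(\alpha)\big)X_{\alpha,l}
+\sum_\omega b_\omega P_\omega\equiv0\pmod{\mathcal D}.
\end{equation}
We have to show that all coefficients vanish. Suppose they do not. Among the matrices with
non-zero coefficient, choose a minimal subfamily $\mathcal C$ which is dependent modulo
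$\mathcal D$. By Step 1 and \eqref{e:xsupp},
\begin{equation}\label{e:upper1}
\#\mathcal C\le\rho^2(k+1)t+N^2/t\le N^{3/2+2\delta}.
\end{equation}

Let $\Xi_1$ be the set of labels $\alpha$ for which some $X_{\alpha,l}$ belongs to
$\mathcal C$. Let $\Xi_2$ be the set of links $\omega$ such that $P_\omega$ belongs to
$\mathcal C$ and $\omega$ is not a link of any label in $\Xi_1$. Put
$u=\#\Xi_1+\#\Xi_2\ge1$. A label in $\Xi_1$ accounts for at most $(k+1)t$ matrices
$X_{\alpha,l}$ and $k-1$ matrices $P_\omega$ in $\mathcal C$. Hence
\begin{equation}\label{e:upper2}
\#\mathcal C\le3ktu .
\end{equation}

Let $U=\linspan\mathcal C+\mathcal D$. By minimality, every member of $\mathcal C$ lies in
the span of the other members and $\mathcal D$. For $\alpha\in\Xi_1$, Lemma
\ref{l:absorb}(i) therefore gives $V_\alpha\subset U$. For $\omega\in\Xi_2$, no member of
$\mathcal C$ other than $P_\omega$ depends on $O_\omega$, and Lemma \ref{l:absorb}(ii)
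gives $V_\omega\subset U$.

We now bound $\dim U$ from below. Put $u'=\min\{u,\lfloor t^2/\lambda^2\rfloor\}$, and
choose $u'$ indices $\xi\in\Xi_1\cup\Xi_2$. Each $T_\xi$ contains at least $t^2$ two-element
subsets. By Lemma \ref{l:sets}(ii), two of the $T_\xi$ share at most $\lambda^2/2$ such
pairs. So the chosen sets cover at least $u'(t^2-u'\lambda^2/2)\ge u't^2/2$ pairs. Since
$\nu/N\to1$, averaging shows that some $Q\subset[\nu]$ with $\#Q=N$ contains at least half
of them. The vectors $f_a$, $a\in Q$, form a basis of $\R^N$. Hence the matrices
$f_af_b^T+f_bf_a^T$ for the covered pairs in $Q$, together with the $D_a$, $a\in Q$, are
independent elements of $U$. Thus
$$
u't^2/4+N\le\dim U\le\#\mathcal C+N+\rho .
$$
As $\rho\le t^2/8$, we obtain $\#\mathcal C\ge u't^2/8$. If $u'=u$, this contradicts
\eqref{e:upper2}, because $t>24k$. Otherwise it gives
$$
\#\mathcal C\ge t^4/(16\lambda^2)=N^{2-2\delta-o(1)},
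$$
which contradicts \eqref{e:upper1}, because $\delta<1/8$.

\emph{Step 3. Conclusion.}
We have $\Delta(x)=0$ and $\|x\|_0\le N^2\le R^{1-\gamma}$. Theorem \ref{t:gap}(ii) implies
$x=0$. So \eqref{e:split} reduces to
$$
\sum_{a=1}^\nu c_af_af_a^T=\Id_N=\sum_{a=0}^\nu f_af_a^T .
$$
Split $f_1,\ldots,f_\nu$ into two groups of at most $N-1$ vectors. The vector $f_0$ lies in
the span of neither group. Choose $y$ orthogonal to the first group and $y'$ orthogonal to
the second, with $\ip y{f_0}\ne0$ and $\ip{y'}{f_0}\ne0$. Multiplying the last identity by
$y^T$ and $y'$ gives $0=\ip y{f_0}\ip{y'}{f_0}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The systems $\widetilde\Phi$ and $\Phi$ are rational and are computed from $\psi$ in
randomized polynomial time. All vectors of $\widetilde\Phi$ have norm one.

Let $\psi$ be satisfiable, and fix a solution $\alpha_1,\ldots,\alpha_k$ of the consistency
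system. Then $\omega(\alpha_i,j)=\omega(\alpha_j,i)$ for all $i\ne j$. These labels and
their links make up at most $k^2$ elements of $\Xi$. By \eqref{e:meet}, their sets $T_\xi$
are pairwise disjoint with probability at least $1-2k^4N^{-\delta}=1-o(1)$. In that case no
$\alpha_i$ is discarded, and each of the links contributes $G_\omega^+$ to one label and
$G_\omega^-$ to another. So the vectors $\vphi_{\alpha_i,l}$ form an orthonormal basis of a
coordinate subspace containing $e_0$. The missing coordinate vectors belong to
$\widetilde\Phi$. Hence $\widetilde\Phi$ contains an orthonormal basis of $\R^{N+\rho}$.
Since $\Pi\Pi^T=\Id_N$, every scaling of $\widetilde\Phi$ is a scaling of $\Phi$. Thus
$$
s(\Phi)\le N+\rho\le N+N^{1/2+\delta}.
$$

Let $\psi$ be unsatisfiable. With probability $1-o(1)$ Proposition \ref{p:sound} applies.
Then every scaling of $\Phi$, and hence every scaling of $\widetilde\Phi$, has at least
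$N(N+1)/2$ non-zero weights. If $\Phi$ is scalable, this means $s(\Phi)=N(N+1)/2$. For the
dimension $N'=N+\rho$ of $\widetilde\Phi$ we have
$$
\frac{N(N+1)}2\ge\frac{N'(N'+1)}2-\rho N'\ge\frac{N'(N'+1)}2-(N')^{3/2+\delta}.
$$

An algorithm for (i) applied to $\widetilde\Phi$, or for (ii) applied to $\Phi$, would
therefore decide satisfiability in randomized polynomial time with bounded error.
\end{proof}

\begin{rem}
By Proposition \ref{p:alg}, the term $N^{3/2+\delta}$ in (i) cannot be replaced by $O(N)$,
and the term $N^{1/2+\delta}$ in (ii) cannot be replaced by $O(1)$. The correct orders
remain open. Our exponents arise because the sets $T_\xi$ of a solution have to be
disjoint, which restricts their size to about $\sqrt N$. We also do not know a
deterministic reduction with the gaps of Theorem \ref{t:main}.
\end{rem}

\section{Nearly Tight Frames}\label{sec:stable}

The preceding proof uses exact equations and numbers with polynomially many digits. At the
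cost of a factor $N^\delta$, generic bases can be replaced by mutually unbiased ones. The
reduction then becomes deterministic and stable.

\begin{thm}\label{t:stable}
Let $0<\delta<1$ and assume $\mathrm P\ne\NP$. Then no deterministic polynomial-time
algorithm distinguishes the following properties of a scalable unit-norm frame
$\Phi\subset\R^N$, even if its entries have $O(\log N)$ digits.
\begin{enumerate}
\item[{\rm(a)}] $\Phi$ contains an orthonormal basis.
\item[{\rm(b)}] Every nonnegative $c$ with $0<\|c\|_0\le N^{2-\delta}$ satisfies
$$
\kappa(\Phi,c)\ge1+N^{-\delta}\sqrt{N/\|c\|_0}.
$$
\end{enumerate}
In particular, $s(\Phi)$ cannot be approximated within $N^{1-\delta}$ in deterministic
polynomial time.
\end{thm}

We use the following consequence of the construction of Kerdock codes \cite{ccks}. If
$n\ge4$ is a power of four, then $\R^n$ has $n/2$ orthonormal bases with entries
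$\pm n^{-1/2}$ such that $\ip u{u'}^2=1/n$ for any $u,u'$ from different bases. They can be
written down in time polynomial in $n$.

\begin{proof}[Proof of Theorem \ref{t:stable}]
Apply Theorem \ref{t:gap} with $\gamma=\delta/6$, and put $p=2R$. Let
$\{u_{y,l}\}_{l=1}^{2p}$, $y\in[R]$, be bases of $\R^{2p}$ as above. Write
$$
\R^N=\bigoplus_{1\le i\le j\le k}U_{ij},\qquad U_{ii}=\R^p,\qquad
U_{ij}=U_{ji}=\R^{2p}\quad(i<j).
$$
Then $N=k^2p$, so that $R\le N\le2R^{1+2\gamma}$. For $\alpha\in A_i$, $l\in[p]$ and
$j\in[k]$, define $v_{\alpha,l,j}\in U_{ij}$ by
$$
v_{\alpha,l,j}=
\begin{cases}
u_{\pi_{ij}(\alpha),l}&\text{if }j>i,\\
e_l&\text{if }j=i,\\
u_{\pi_{ij}(\alpha),p+l}&\text{if }j<i.
\end{cases}
$$
Let $H$ be the Sylvester--Hadamard matrix of order $k$, and let $\Phi$ consist of the unit
vectors
$$
\vphi_{\alpha,l,\sigma}=k^{-1/2}\sum_{j=1}^kH_{\sigma j}v_{\alpha,l,j},\qquad
\alpha\in A,\ l\in[p],\ \sigma\in[k].
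$$
Their entries are rational with $O(\log N)$ digits. If $\alpha_1,\ldots,\alpha_k$ is a
solution, then the vectors $v_{\alpha_i,l,j}$ form an orthonormal basis of $\R^N$, and so do
the vectors $\vphi_{\alpha_i,l,\sigma}$. Thus (a) holds for satisfiable $\psi$.

Now let $\psi$ be unsatisfiable. Take $c\ge0$ with $m=\|c\|_0\le N^{2-\delta}$ and
$\kappa(\Phi,c)=1+\eps<\infty$. Normalize $c$ so that
$S=\sum c_{\alpha,l,\sigma}\vphi_{\alpha,l,\sigma}\vphi_{\alpha,l,\sigma}^T$ has its
spectrum in $[1,1+\eps]$. For $l\in[p]$ define $x^l\in[0,\infty)^A$ by
$x^l(\alpha)=k^{-1}\sum_\sigma c_{\alpha,l,\sigma}$. The diagonal entry of $S$ at
$e_l\in U_{ii}$ equals $\|x_i^l\|_1$. Hence $\|x^l\|_1\ge k$.

Fix $i<j$. For $l\in[p]$ put $b_l=\pi_{ij}x_i^l$ and $b_{p+l}=\pi_{ji}x_j^l$, and let
$\bar b$ be the mean of these $2p$ vectors. The compression of $S$ to $U_{ij}$ is
$$
S_{ij}=\Big(\sum_y\bar b(y)\Big)\Id+\sum_yC_y,\qquad
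C_y=\sum_{l=1}^{2p}\big(b_l(y)-\bar b(y)\big)u_{y,l}u_{y,l}^T .
$$
The matrices $C_y$ have trace zero. Since the bases are unbiased, the $C_y$ are also
mutually orthogonal. Therefore
$$
\sum_{l=1}^p\|b_l-b_{p+l}\|_2^2\le2\sum_{l=1}^{2p}\|b_l-\bar b\|_2^2
\le2\|S_{ij}-\Id\|_{HS}^2\le4p\eps^2 .
$$
Moreover, $\sum_l\|x^l\|_0\le m$. By Markov's inequality there is an $l$ such that $x=x^l$
satisfies both
$$
\|x\|_0\le2m/p\qquad\text{and}\qquad
\sum_{i\ne j}\|\pi_{ij}x_i-\pi_{ji}x_j\|_2^2\le8k^2\eps^2 .
$$
The vectors $\pi_{ij}x_i-\pi_{ji}x_j$ have at most $2k\|x\|_0$ non-zero entries in total. By
the Cauchy--Schwarz inequality,
$$
\Delta(x)\le\eps\sqrt{32k^3m/p}=\eps\sqrt{32k^5m/N}.
$$
For large $R$ we have $m\le N^{2-\delta}\le R^{2-\gamma}$, and so
$\|x\|_0\le m/R\le R^{1-\gamma}$. Theorem \ref{t:gap}(ii) now gives
$\Delta(x)\ge kR^{-\gamma}$. We conclude that
$$
\eps\ge\frac{R^{-\gamma}}{\sqrt{32k^3}}\sqrt{N/m}\ge R^{-3\gamma}\sqrt{N/m}
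\ge N^{-\delta}\sqrt{N/m},
$$
which is (b). Finally, (b) implies $s(\Phi)>N^{2-\delta}$, whereas (a) implies $s(\Phi)=N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ak} E.~Amaldi and V.~Kann, \emph{On the approximability of minimizing nonzero
variables or unsatisfied relations in linear systems}, Theoret. Comput. Sci. \textbf{209}
(1998), 237--260.

\bibitem{apt} E.~Amaldi, M.~E.~Pfetsch, and L.~E.~Trotter, Jr., \emph{On the maximum
feasible subsystem problem, IISs and IIS-hypergraphs}, Math. Program. \textbf{95} (2003),
533--554.

\bibitem{brs} B.~Barak, P.~Raghavendra, and D.~Steurer, \emph{Rounding semidefinite
programming hierarchies via global correlation}, Proc. FOCS, 2011.

\bibitem{bk} L.~Barto and M.~Kozik, \emph{Combinatorial gap theorem and reductions between
promise CSPs}, Proc. SODA, 2022.

\bibitem{bss} J.~Batson, D.~A.~Spielman, and N.~Srivastava, \emph{Twice-Ramanujan
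sparsifiers}, SIAM J. Comput. \textbf{41} (2012), 1704--1721.

\bibitem{bgiks} R.~Berinde, A.~C.~Gilbert, P.~Indyk, H.~Karloff, and M.~J.~Strauss,
\emph{Combining geometry and combinatorics: a unified approach to sparse signal recovery},
Proc. Allerton Conference, 2008.

\bibitem{bglr} V.~Bhattiprolu, V.~Guruswami, E.~Lee, and X.~Ren, \emph{Inapproximability of
finding sparse vectors in codes, subspaces, and lattices}, arXiv:2410.02636.

\bibitem{cc} J.~Cahill and X.~Chen, \emph{A note on scalable frames}, arXiv:1301.7292.

\bibitem{ccks} A.~R.~Calderbank, P.~J.~Cameron, W.~M.~Kantor, and J.~J.~Seidel,
\emph{$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets},
Proc. London Math. Soc. \textbf{75} (1997), 436--480.

\bibitem{cdknsz} A.~Chan, R.~Domagalski, Y.~H.~Kim, S.~K.~Narayan, H.~Suh, and X.~Zhang,
\emph{Minimal scalings and structural properties of scalable frames}, arXiv:1508.02266.

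\bibitem{ckopw} X.~Chen, G.~Kutyniok, K.~A.~Okoudjou, F.~Philipp, and R.~Wang,
\emph{Measures of scalability}, arXiv:1406.2137.

\bibitem{cher} M.~Cheraghchi, \emph{Applications of derandomization theory in coding},
Ph.D. thesis, EPFL, 2010.

\bibitem{cm} A.~\c{C}ivril and M.~Magdon-Ismail, \emph{Exponential inapproximability of
selecting a maximum volume sub-matrix}, Algorithmica \textbf{65} (2013), 159--176.

\bibitem{guv} V.~Guruswami, C.~Umans, and S.~Vadhan, \emph{Unbalanced expanders and
randomness extractors from Parvaresh--Vardy codes}, J. ACM \textbf{56} (2009), Art.~20.

\bibitem{is} I.~C.~F.~Ipsen and A.~K.~Saibaba, \emph{Many (most?) column subset selection
criteria are NP hard for a few columns}, arXiv:2511.02740.

\bibitem{ktw} C.~Knauer, H.~R.~Tiwary, and D.~Werner, \emph{On the computational complexity
of Ham-Sandwich cuts, Helly sets, and related problems}, Proc. STACS, 2011.

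\bibitem{kop} G.~Kutyniok, K.~A.~Okoudjou, and F.~Philipp, \emph{Scalable frames and convex
geometry}, arXiv:1310.8107.

\bibitem{kopt} G.~Kutyniok, K.~A.~Okoudjou, F.~Philipp, and E.~K.~Tuley, \emph{Scalable
frames}, Linear Algebra Appl. \textbf{438} (2013), 2225--2238.

\bibitem{oai} OpenAI, \emph{Ten advances in mathematics and theoretical computer science},
chapter on the closest vector problem, 2026 (cited from memory, for attribution only).

\bibitem{sa} H.~D.~Sherali and W.~P.~Adams, \emph{A hierarchy of relaxations between the
continuous and convex hull representations for zero-one programming problems}, SIAM J.
Discrete Math. \textbf{3} (1990), 411--430.

\bibitem{shoup} V.~Shoup, \emph{New algorithms for finding irreducible polynomials over
finite fields}, Math. Comp. \textbf{54} (1990), 435--447.

\bibitem{sz} D.~A.~Spielman and P.~Zhang, \emph{Hardness results for Weaver's discrepancy
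problem}, arXiv:2205.01482.

\bibitem{st} N.~Srivastava and L.~Trevisan, \emph{An Alon--Boppana type bound for weighted
graphs and lowerbounds for spectral sparsification}, arXiv:1707.06364.

\end{thebibliography}

\end{document}
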